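# Domain Independent Lifted MAP Inference for Every MLN, up to a Factor 1 + ε

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference in a Markov logic network (MLN) is called *domain independent* when its running time does not grow with the number of constants. Mittal et al. achieved this for single occurrence theories, possibly extended by tautologies at extremes. We show that, up to a factor $1+\varepsilon$ in the weight of the unsatisfied formulas, it can be achieved for every MLN with quantifier-free formulas, including equality and hard constraints. Our first rule restricts the search to *block extremes*, in which the value of an atom depends only on the blocks and the relative order of its arguments. Our second rule shrinks every domain to a bounded size. The bounds depend on neither the weights nor the domain sizes. For predicates of arity at most two they are polynomial in $1/\varepsilon$. In general they are towers of exponentials, and we prove unconditionally that such running times are unavoidable at arity three. The first rule is exact on the domain independent classes of Mittal et al., and whenever the LP relaxation is tight. It also extends to marginal MAP and the partition function.

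## 1 Introduction

An MLN [18] describes a distribution over relational structures by a short list of weighted formulas. Its ground network grows polynomially with the domain, and exact inference on that network can take exponential time. Lifted inference tries to work with the short description instead.

Exact lifting succeeds on restricted classes. Two-variable theories can be solved in time polynomial in the domain size [24], but general theories cannot under standard assumptions [3, 10]. For MAP, Sarkhel et al. [21] reduce non-shared MLNs to propositional problems. Mittal et al. [14] introduce domain independence and establish it for a larger class, and Sharma et al. [22] carry their single occurrence rule over to marginal MAP. Outside such classes, one can solve a lifted relaxation [15] or force groups of atoms to share a value [20]. To our knowledge, no domain independent method with a bounded approximation ratio was known for general MLNs.

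In this paper, we remove the structural restrictions. We measure a solution by its *cost*, the weight of its unsatisfied groundings, as in the experiments of [14]. Our main theorem replaces any assignment by one of bounded description in which every local configuration occurs at most $1+\varepsilon$ times as often. Two lifting rules follow (Section 4). For binary predicates, we make the description size polynomial in $1/\varepsilon$ (Section 5). We then treat marginal MAP (Section 6), and show that neither the error nor the jump between arities two and three can be removed (Section 7).

The closest earlier guarantees are additive. Sampling approximates dense constraint problems [1], and the mean-field method approximates dense log partition functions [11], up to a small fraction of the *total* weight. Kuželka et al. [13] bound the additive change in formula frequencies when constants are duplicated, and point out that duplication can break hard rules. Models of hereditary properties of arity $r$ have been counted up to a factor $2^{o(n^r)}$ [8, 23]. Additive bounds say nothing when the optimum is a vanishing fraction of the total, which is common when formulas have different numbers of variables. Multiplicative schemes are known for special dense problems, such as fragile ones [12]. For a single domain, the zero cost case of our result goes back to Ramsey [17].

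## 2 Background

A *signature* consists of $s$ disjoint domains $\Delta_1,\dots,\Delta_s$ and finitely many typed predicates. The sizes $n_j\ge1$ are part of the input, and we identify $\Delta_j$ with $\{0,\dots,n_j-1\}$. An MLN $M$ is a finite set of pairs $(f_i,w_i)$. Each $f_i$ is a quantifier-free formula that may use equality but has no constants or functions. Negating formulas where necessary, we take $w_i\in[0,\infty]$, where $\infty$ marks a hard formula and $0\cdot\infty=0$.

Let $v_i(\mathbf x)$ be the number of groundings of $f_i$ that are false under the assignment $\mathbf x$. The probability of $\mathbf x$ is proportional to $e^{-\mathrm{cost}(\mathbf x)}$, where
$$\mathrm{cost}(\mathbf x)=\sum_i w_iv_i(\mathbf x).$$
The MAP assignments are those attaining $\mathrm{OPT}(M)=\min_{\mathbf x}\mathrm{cost}(\mathbf x)$.

A procedure is *domain independent* [14] if its number of steps is bounded independently of the $n_j$. Arithmetic on weights and sizes counts as one step, and the assignment is returned in first-order form. Unary evidence of any size, and other evidence on boundedly many constants, can be absorbed by splitting domains and adding hard formulas. We do not treat arbitrary binary evidence, which can encode graph colouring.

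We use Ramsey's theorem [17] with the bound of [7]. Call a function *elementary* if it is bounded by a tower of exponentials of fixed height. For fixed $k$, if the $k$-subsets of a $T$-set receive $u$ colours and $T$ exceeds an elementary function of $u$ and $v$, then some $v$-set has all its $k$-subsets of one colour.

## 3 Basic Framework

### 3.1 Motivation

An assignment is *extreme* [14] if each predicate is identically true or identically false. Consider the following theory on $n$ constants:
$$w_1:\ Beats(X,Y)\wedge Beats(Y,Z)\Rightarrow Beats(X,Z),\qquad w_2:\ Beats(X,Y)\Leftrightarrow\neg Beats(Y,X).$$
A linear order has the optimal cost $w_2n$, so an additive error of $\varepsilon n^3$ is useless. Both extremes cost $w_2n^2$. If we cut the domain into $K$ blocks and let an atom depend only on the blocks of its arguments, the cost is still at least $w_2n^2/K$. Atoms must also be allowed to depend on the order within a block.

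Order alone is not enough either. Take two domains of size $n$ and the unit weight formula
$$E(X,Y)\oplus E(X,Y')\oplus E(X',Y)\oplus E(X',Y').$$
Viewing $E$ as a $\pm1$ matrix, the cost is $\frac12\big(n^4+\mathrm{tr}((EE^\top)^2)\big)$. The trace has mean $O(n^3)$ for a random matrix. With $K$ blocks per domain, $E$ has rank at most $K$ and the trace is at least $n^4/K$. A ratio of $1+\varepsilon$ for all $n$ therefore needs $K\ge1/\varepsilon$. We will show that blocks and order together always suffice.

### 3.2 Notation and Preliminaries

Choose any $\ell\ge2$ that bounds all arities and the number of variables in each formula, and put $k=s\ell$. A quantity is *fixed* if it depends only on the signature and $\ell$. The $O(\cdot)$ notation hides fixed, computable quantities.

A *sample* is a list of $\min(\ell,n_j)$ distinct constants from each $\Delta_j$. Its *pattern* under $\mathbf x$ records the values of all atoms over these constants, indexed by position in the list. Let $t_{\mathbf x}(P)$ be the probability that a uniform sample has pattern $P$, as in [13]. The number of patterns is at most a fixed $\Pi$.

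Split every formula into cases, one for each way its variables can be equal, and ground a case only by substitutions with exactly those equalities. This leaves all costs unchanged.

**Definition 3.1.** *For $L\ge\ell$, the reduced theory $M^L$ has domain sizes $\min(L,n_j)$. The weight of each case is multiplied by its old number of groundings divided by its new number. Cases without groundings are dropped.*

A pattern $P$ is an assignment for $M^\ell$. Let $c(P)$ be its cost there. Each grounding of a case is equally likely to lie inside a random sample, so
$$\mathrm{cost}(\mathbf x)=\sum_Pc(P)\,t_{\mathbf x}(P).\tag{1}$$
The same identity with $L$ in place of $\ell$ gives $\mathrm{OPT}(M^L)\le\mathrm{OPT}(M)$.

**Definition 3.2.** *Let $K$ be a power of two, and place $a\in\Delta_j$ in block $\lfloor Ka/n_j\rfloor$ of $\Delta_j$. Two tuples are similar if corresponding entries lie in the same block, and entries from a common block compare ($<,=,>$) in the same way. An assignment is $K$-extreme if every predicate takes equal values on similar tuples.*

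A $K$-extreme assignment is also $2K$-extreme. If $n_j\le K$, each block of $\Delta_j$ has at most one constant.

## 4 Exploiting Block Extremes

### 4.1 The Main Theorem

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$ one can compute a $K$, elementary in $1/\varepsilon$, with the following property. For all domain sizes and every assignment $\mathbf x$, there is a $K$-extreme assignment $\mathbf y$ such that $t_{\mathbf y}(P)\le(1+\varepsilon)\,t_{\mathbf x}(P)$ for every pattern $P$.*

*Proof.* We reduce the theorem to the following lemma, which is proved in Section 4.2.

**Lemma 4.1.** *For every $\delta\in(0,1/\ell]$ there are $K=O(\delta^{-4})$ and $\delta'<\delta$, with $1/\delta'$ elementary in $1/\delta$, such that the following holds. Suppose every domain is either small ($n_j<1/\delta$) or large ($n_j\ge1/\delta'$). Then for every $\mathbf x$ there is a $K$-extreme $\mathbf y$ such that, for all $P$:*

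*(i) $t_{\mathbf y}(P)\le t_{\mathbf x}(P)+\delta^2$;*

*(ii) $t_{\mathbf y}(P)=0$ if $t_{\mathbf x}(P)\le\delta'$.*

Put $\delta_0=\varepsilon/\ell$ and $\delta_{i+1}=\delta_i'$. There are at most $\Pi+s$ numbers of the form $t_{\mathbf x}(P)$ or $1/n_j$. Hence, for some $i\le\Pi+s$, none of them lies in $(\delta_{i+1},\delta_i]$. Every domain is then small or large, and we apply the lemma with $\delta=\delta_i$.

If $t_{\mathbf x}(P)\le\delta'$, then $t_{\mathbf y}(P)=0$. Otherwise $t_{\mathbf x}(P)>\delta$, and (i) gives $t_{\mathbf y}(P)\le(1+\delta)t_{\mathbf x}(P)$. The largest of the $\Pi+s+1$ possible values of $K$ works for every input. It arises from a fixed number of compositions of elementary functions, so it is elementary. $\square$

### 4.2 Constructing the Blocks

This subsection adapts a classical method: find a blow-up of a frequent substructure [6], then make it homogeneous by Ramsey's theorem. Related arguments appear in [2, 5]. We work with abstract labels so that the construction can be reused in Section 6.

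A *labelling* $\lambda$ gives one of $\kappa\ge2$ labels to each tuple of distinct large constants with at most $\ell$ entries per domain, including the empty tuple. It is $K$-extreme if similar tuples have equal labels. A *large sample* lists $\ell$ distinct constants from each large domain. Its *label pattern* lists the labels of all tuples formed from its entries. A *test* is a function $g$ from label patterns to $[0,1]$, and $g(\lambda)$ denotes its mean over large samples. We always use a fixed number of tests. The next two lemmas are trivial if no domain is large.

A *frame* $a$ consists of one constant $a_{j,b}\in\Delta_j$ for each block $b$ of each large domain $\Delta_j$. This constant need not lie in the block. A random frame has independent uniform entries. A labelling $\lambda'$ *expands* a frame with distinct entries if each tuple whose constants lie in distinct blocks receives the $\lambda$-label of the corresponding tuple of frame entries. The frame is *accurate* if its entries are distinct and every $\lambda'$ expanding it satisfies $|g(\lambda')-g(\lambda)|\le\eta$ for all the tests.

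**Lemma 4.2.** *There is a fixed $C\ge1$ such that the following holds for $\eta\in(0,1]$. Let $K$ be the least power of two above $C/\eta^2$. If all large domains have size at least $CK^2$, a random frame is accurate with probability at least $1/2$.*

*Proof.* Let $g(a)$ be the average of $g$ over all ways to pick a list of $\ell$ distinct frame positions per large domain, counting zero when the picked constants repeat. Its expectation is $g(\lambda)+O(1/K)$. Two picks are independent unless they share a position, so its variance is $O(1/K)$. By Chebyshev's inequality, it deviates from its expectation by more than $\eta/2$ with probability $O(1/C)$. The frame has a repeated entry with probability $O(1/C)$ as well.

Blocks have size $n_j/K\pm1$. The blocks of a random large sample are therefore within total variation distance $O(1/K)$ of a uniform pick of distinct positions. Hence $g(\lambda')=g(a)+O(1/K)$ whenever $\lambda'$ expands $a$. Taking $C$ large proves the lemma. $\square$

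It remains to label the tuples that have several constants in one block, without creating a rare pattern.

**Lemma 4.3.** *With $K$ as above, there is $\theta>0$, with $1/\theta$ elementary in $\kappa$ and $1/\eta$, such that the following holds. If all large domains have size at least $1/\theta$, then for every $\lambda$ there is a $K$-extreme $\lambda'$ such that:*

*(a) $|g(\lambda')-g(\lambda)|\le\eta$ for all the tests;*

*(b) every label pattern occurring in $\lambda'$ has probability greater than $\theta$ in $\lambda$.*

*Proof.* The *type* of a frame with distinct entries lists the labels of all tuples of its entries. It determines whether the frame is accurate. There are at most $\kappa^{K^{O(1)}}$ types, so by Lemma 4.2 some accurate type $\tau$ has probability at least $p=\kappa^{-K^{O(1)}}$.

Draw independent frames $a^1,\dots,a^T$, where $T$ is chosen below and depends only on $\kappa$ and $K$. A *mix* is a frame that takes each entry from the same position of one of these frames. All mixes have type $\tau$ with probability at least $p^{T^{sK}}$. To see this, replace one position at a time by $T$ independent copies and require the current event for each copy. By Jensen's inequality, this turns an event of probability $u$ into one of probability at least $u^T$.

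The probability that two drawn constants coincide, or that some large sample among them has a label pattern of probability at most $\theta$, is at most $(\kappa KT)^{O(1)}\theta$. Choose $\theta\le1/(CK^2)$ to make this less than $p^{T^{sK}}$. Fix an outcome in which all mixes have type $\tau$ and neither bad event occurs.

Colour each set $\{t_1<\dots<t_k\}$ by the list of labels of all tuples formed from $a^{t_1},\dots,a^{t_k}$, with entries indexed by the rank of their superscript and their position. There are at most $\kappa^{K^{O(1)}}$ colours. An elementary $T$ therefore guarantees a monochromatic set $H$ of size $kK+k$. From the first $kK$ elements of $H$, assign disjoint runs of $\ell$ consecutive elements to the blocks. The *representatives* of block $b$ of $\Delta_j$ are the constants $a^t_{j,b}$ with $t$ in its run, ordered by $t$.

If two tuples of representatives agree in their blocks and in their order within blocks, their superscripts have the same relative order. Padding both sets of superscripts to size $k$ from the end of $H$ shows that the tuples have equal labels.

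Define $\lambda'$ on a tuple by sending its constants to representatives of their blocks, injectively and preserving order, and reading off the $\lambda$-label. By the previous paragraph, $\lambda'$ is well defined and $K$-extreme. Each large sample is sent to one with the same label pattern, which gives (b). Each tuple with constants in distinct blocks is sent into a mix. So $\lambda'$ expands a frame of type $\tau$, which gives (a). $\square$

*Proof of Lemma 4.1.* Let $\lambda_{\mathbf x}$ label a tuple by the values of all atoms over its entries and the small constants. For a pattern $P$, let the test $g_P$ be the probability that a random choice of small constants completes the given large sample to a sample with pattern $P$. Then $g_P(\lambda_{\mathbf x})=t_{\mathbf x}(P)$, and each nonzero value of $g_P$ is at least $\delta^k$.

Apply Lemma 4.3 with $\eta=\delta^2$, and put $\delta'=\theta\delta^k$. Let $\mathbf y$ give each atom the value recorded by $\lambda'$ on the increasing tuple of its large constants. Every tuple extends to a large sample, whose label pattern occurs in $\lambda_{\mathbf x}$ by (b). Its label therefore agrees with those of its subtuples and reorderings, so $\lambda'=\lambda_{\mathbf y}$. Since $K\ge1/\delta$, the assignment $\mathbf y$ is $K$-extreme.

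Now (a) gives (i). If $P$ occurs in $\mathbf y$, then $g_P$ is positive on a label pattern of $\lambda'$, so $t_{\mathbf x}(P)>\theta\delta^k$. This gives (ii). $\square$

### 4.3 Two Rules for Lifting MAP

Optimizing over $K$-extreme assignments is a propositional MAP problem $M_K$, built in Algorithm 1. It has one variable for each similarity class of atoms, hence $O(K^r)$ variables for maximum arity $r$. A class of groundings that uses $m_B$ distinct constants from each block $B$ has size $\prod_B\binom{|B|}{m_B}$. Building $M_K$ and solving it by exhaustive search are therefore domain independent.

---

**Algorithm 1** MAP over block extremes

```
blockMAP(MLN M, K)
  M_K ← {}
  for all (f, w) in M and all similarity classes Γ of groundings of f do
    f_Γ ← f with equalities evaluated and atoms replaced by their classes
    Add (f_Γ, w·|Γ|) to M_K
  end for
  return a MAP assignment of M_K
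```

---

**Theorem 4.2.** *Let $K$ be as in Theorem 4.1. There is $L=O(K/\varepsilon)$ such that the following hold for all weights and domain sizes.*

*(a) $\mathrm{OPT}(M)\le\mathrm{OPT}(M_K)\le(1+\varepsilon)\,\mathrm{OPT}(M)$. If $\mathrm{OPT}(M)$ is finite, then moreover*
$$\mathrm{OPT}(M_K)-\mathrm{OPT}(M)\le\varepsilon\,\big(\mathrm{OPT}(M)-\mathrm{OPT}(M^\ell)\big).\tag{2}$$

*(b) $\mathrm{OPT}(M^L)\le\mathrm{OPT}(M)\le(1+\varepsilon)^2\,\mathrm{OPT}(M^L)$.*

*Proof.* (a) The lower bound holds because $M_K$ restricts the search. Suppose $\mathrm{OPT}(M)$ is finite, and apply Theorem 4.1 to a MAP assignment $\mathbf x$. With $c_0=\min_Pc(P)=\mathrm{OPT}(M^\ell)\ge0$, equation (1) gives
$$\mathrm{cost}(\mathbf y)-c_0=\sum_P(c(P)-c_0)\,t_{\mathbf y}(P)\le(1+\varepsilon)(\mathrm{cost}(\mathbf x)-c_0).$$

(b) The lower bound was shown in Section 3.2. Reducing $M^L$ further yields $M^\ell$, so (1) holds for $M^L$ with the same $c(P)$. Theorem 4.1 gives a $K$-extreme $\mathbf y'$ for $M^L$ of cost at most $(1+\varepsilon)\mathrm{OPT}(M^L)$. For $L\ge K\ell$, the theories $M^L$ and $M$ have the same nonempty similarity classes, so the truth table of $\mathbf y'$ defines an assignment $\mathbf y$ for $M$.

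In a domain of size $n\ge L$, a random list of $\ell$ distinct constants falls in a given class with probability
$$\frac{\prod_B\binom{|B|}{m_B}}{n(n-1)\cdots(n-\ell+1)}=\frac{1+O(K/L)}{K^\ell\prod_Bm_B!}.$$
The other domains are unchanged. For a suitable $L=O(K/\varepsilon)$, we get $t_{\mathbf y}(P)\le(1+\varepsilon)t_{\mathbf y'}(P)$ for all $P$, and (1) completes the proof. $\square$

**Definition 4.1.** *We call the passage from $M$ to $M_K$ the Block Extremes Rule, and the passage from $M$ to $M^L$ the Domain Reduction Rule.*

By (2), the first rule is exact whenever $\mathrm{OPT}(M^\ell)=\mathrm{OPT}(M)$. This recovers the domain independence theorems of [14]. Recall that variables sharing a predicate position generate equivalence classes, and that a theory is *single occurrence* if no formula has two variables from one class. A *tautology at extremes* is a formula that every extreme assignment satisfies.

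**Corollary 4.1.** *With $K$ from Theorem 4.1 for $\varepsilon=1$, Algorithm 1 returns an exact MAP assignment in each of these cases:*

1. *After deleting some tautologies at extremes, $M$ is single occurrence with at most $\ell$ equivalence classes.*
2. *The local LP relaxation of the ground MAP problem has value $\mathrm{OPT}(M)$.*

*Proof.* It suffices to show $c(P)\ge\mathrm{OPT}(M)$ for every $P$.

In case 1, draw one constant independently for each equivalence class, and map these constants into the reduced domains by a uniform injection. Set each predicate identically to its value in $P$ at the resulting tuple, and set predicates occurring only in deleted formulas to false. The variables of each remaining formula receive a uniform grounding, and the deleted formulas cost nothing. So this extreme assignment has expected cost at most $c(P)$.

In case 2, read each ground formula from $P$ through a uniform injection of its constants. The resulting local distributions agree on shared atoms, so they form an LP solution. Its value is $c(P)$. $\square$

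## 5 Exploiting Binary Predicates

Many MLNs, including those built from transitivity and symmetry, use predicates of arity at most two. For them the towers disappear, whatever the number of variables per formula.

**Theorem 5.1.** *If all predicates have arity at most two, Theorems 4.1 and 4.2 hold with $K,L\le(2/\varepsilon)^{O(1)}$. In particular, a $(1+\varepsilon)$-approximate MAP assignment can be found in $2^{\mathrm{poly}(1/\varepsilon)}$ steps, for all weights and domain sizes.*

Editing $\mathbf x$ by a removal lemma cannot give this, because even triangle removal has no polynomial bound [19]. Instead, we decide for every constant in advance how its copies should relate to each other.

*Proof.* The proof of Theorem 4.1 iterates $\delta\mapsto\delta'$ a fixed number of times. So it suffices to prove Lemma 4.1 with $\delta'=\delta^{O(1)}$. We may assume that some domain is large, since otherwise $\mathbf y=\mathbf x$ works.

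The *own atoms* of a constant are those mentioning it and no other constant. For $u\ne v$, the *link* from $u$ to $v$ records the values of the atoms mentioning both. The link from $u$ to itself is a special symbol. A *kind* is a possible link between distinct constants of one domain. Each domain has at most a fixed number $C_0$ of kinds.

Let $\bar v$ be a list of constants and $\gamma$ a kind. A *$\gamma$-clone of $u$ over $\bar v$* is a tuple $(u_1,\dots,u_\ell)$ of distinct constants from the domain of $u$ such that:

- each $u_i$ agrees with $u$ in its own atoms and in its links to all entries of $\bar v$;
- the link from $u_i$ to $u_{i'}$ is $\gamma$ whenever $i<i'$.

Let $m_\gamma(u,\bar v)$ be the probability that $\ell$ independent uniform constants form such a clone. Deleting entries of $\bar v$ cannot decrease it. A *random context* is a list of $\ell^2$ independent uniform constants from each domain. For a fixed $b\ge1$ chosen below, call $\gamma$ *$\sigma$-safe for $u$* if, over a random context $\bar v$,
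$$\Pr\big[m_\gamma(u,\bar v)<\sigma^b\big]\le\sigma.$$

**Lemma 5.1.** *Let $\sigma\le1/2$. In a domain of size $n\ge\sigma^{-b}$, all but a fraction $\sigma$ of the constants have a $\sigma$-safe kind.*

*Proof.* Draw $u$ uniformly, and draw an independent context $\bar v_\gamma$ for each kind. Classify the constants of the domain by their own atoms and their links to all these contexts. There are at most a fixed number $C_1$ of classes. Let $W$ be the class of $u$, and put $\alpha=\sigma^{C_0+1}/C_1$. Then $\Pr[|W|<\alpha n]\le\sigma^{C_0+1}$.

By Ramsey's theorem, there is a fixed $\rho$ such that any sequence of $\rho$ distinct constants has a subsequence of length $\ell$ whose forward links all have one kind. Choose $b$ large enough that $\alpha\sigma^{-b}\ge\rho^2$ and $\alpha^\ell/(C_02^{\rho+1})\ge\sigma^b$ for all $\sigma\le1/2$.

Suppose $|W|\ge\alpha n$. Then $\rho$ independent draws from $W$ are distinct with probability at least $1/2$. A union bound over kinds and subsequences gives a kind $\gamma$ with
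$$m_\gamma(u,\bar v_\gamma)\ge\alpha^\ell/(C_02^{\rho+1})\ge\sigma^b.$$
If $u$ has no safe kind, then by independence $m_\gamma(u,\bar v_\gamma)<\sigma^b$ holds for all $\gamma$ at once with probability at least $\sigma^{C_0}$. This event forces $|W|<\alpha n$. So the fraction of such $u$ is at most $\sigma^{C_0+1}/\sigma^{C_0}=\sigma$. $\square$

Suppose each large constant $u$ has been given a kind $\gamma(u)$. The *blow-up* of a sample replaces each large constant $u$ by $\ell$ ordered copies. The copies inherit the own atoms and external links of $u$, and their forward links to one another are $\gamma(u)$. The *frequency* of the blow-up is the probability that independent uniform constants, one per position, are distinct and induce it in $\mathbf x$.

Cloning one constant loses so much probability that the next must be safe for a much smaller $\sigma$, and safety is not monotone in $\sigma$. The next lemma overcomes this by letting the order of cloning depend on the sample.

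**Lemma 5.2.** *For every $\xi\le1/2$ there is $\delta'=\xi^{O(1)}$ such that the following holds. If all large domains have size at least $1/\delta'$, the kinds $\gamma(u)$ can be chosen so that all but a fraction $O(\xi)$ of the samples have a blow-up of frequency greater than $\delta'$.*

*Proof.* Put $\sigma_1=\xi/2$, $\sigma_{i+1}=\sigma_i^{b+1}/2$ and $\delta'=\sigma_{C_0k+1}$. By Lemma 5.1, all but a fraction $\sum_i\sigma_i\le\xi$ of the constants in each large domain have a $\sigma_i$-safe kind at every *level* $i\le C_0k$. For such a constant $u$, one kind is safe at $k$ or more levels, and we take it as $\gamma(u)$. Choose the other kinds arbitrarily.

Discard the samples that contain an exceptional constant. They form a fraction at most $k\xi$. Each remaining sample has at most $k$ large constants, so we can greedily give them *distinct* levels at which their kinds are safe. Group these samples by their pattern, kinds and levels. The number of groups is bounded by a fixed quantity.

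Measure sets of tuples by independent uniform draws. Such draws form a sample with probability at least $\ell^{-k}$, so the groups of measure less than $\xi$ contain a fraction $O(\xi)$ of the samples. Discard these too.

Take a remaining group, and blow up its large positions in increasing order of level. Before treating the position of level $i$, we maintain a set of tuples of measure at least $2\sigma_i$ with two properties:

- each tuple has distinct entries and induces the current partial blow-up;
- at each untreated large position, the kind of that position is safe, at its level, for the constant there.

The group itself is such a set initially, since $\xi=2\sigma_1$.

Write a tuple as $(u,\bar v)$, where $u$ is at the current position and $\gamma$ is the kind of that position. The list $\bar v$ has at most $\ell^2$ entries per domain, so under our measure it is part of a random context. By safety, the tuples in our set with $m_\gamma(u,\bar v)<\sigma_i^b$ have measure at most $\sigma_i$. The others have measure at least $\sigma_i$, and hence so does the set of their lists $\bar v$.

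For each such $\bar v$, choose one corresponding $u$ and replace it by each of its $\gamma$-clones over $\bar v$. The new tuples have measure at least $\sigma_i^{b+1}=2\sigma_{i+1}$. Their entries are distinct because links record equality. They induce the next partial blow-up because no atom mentions more than two constants. The next level is at least $i+1$, so the invariant is preserved. At the end, the measure is at least $2\delta'$. $\square$

We can now prove Lemma 4.1 with a polynomial bound. Take $K$ from Lemma 4.2 for the labelling $\lambda_{\mathbf x}$, the tests $g_P$ and $\eta=\delta^2$. Call a sample *bad* if its blow-up fails the bound of Lemma 5.2. Since $K\ge1/\delta$, there are at most $K^k$ ways to form a sample from frame positions and small constants. For a random frame, the expected number of bad samples formed in this way is $O(K^k\xi)$.

Let $\xi$ be a small fixed multiple of $K^{-k}$, so that this expectation is below $1/2$. Decrease $\delta'$ to at most $1/(CK^2)$ if necessary. Then $\delta'=\delta^{O(1)}$, and some accurate frame $a$ yields no bad sample.

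Define $\mathbf y$ as follows. Atoms without large constants keep their values. A large constant copies the own atoms of the frame entry $u$ of its block. Its links to small constants and to other blocks copy the links of $u$ to those constants and to the corresponding frame entries. Within the block, the link from a smaller constant to a larger one is $\gamma(u)$.

Then $\mathbf y$ is $K$-extreme and $\lambda_{\mathbf y}$ expands $a$, which gives (i). A sample meets at most $\ell$ blocks per domain, so its pattern $P$ under $\mathbf y$ appears inside the blow-up of a sample that is not bad. Hence $t_{\mathbf x}(P)>\delta'$, which gives (ii). $\square$

## 6 Lifting Marginal MAP and the Partition Function

Divide the predicates into MAX and SUM predicates, with assignments $\mathbf q$ and $\mathbf z$. Let $N$ be the number of ground SUM atoms, and define
$$F(\mathbf q)=-\ln\Big(2^{-N}\sum_{\mathbf z}e^{-\mathrm{cost}(\mathbf q,\mathbf z)}\Big)\ge0,\qquad F^*=\min_{\mathbf q}F(\mathbf q).$$
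The minimizers are the marginal MAP assignments. Without SUM predicates, $F^*=\mathrm{OPT}(M)$. Without MAX predicates, $F^*=N\ln2-\ln Z$ for the partition function $Z=\sum_{\mathbf x}e^{-\mathrm{cost}(\mathbf x)}$.

All distributions in this section are deterministic on MAX atoms. The *deficit* of a distribution $p$ on a set of atoms, $a$ of which are SUM atoms, is $D(p)=a\ln2-H(p)$, where $H$ is entropy. For a distribution $\mu$ on assignments, put
$$\Phi(\mu)=\mathbb E_\mu\mathrm{cost}(\mathbf x)+D(\mu),\qquad t_\mu(P)=\mathbb E_\mu t_{\mathbf x}(P).$$
By the Gibbs variational principle, $F(\mathbf q)$ is the minimum of $\Phi(\mu)$ over distributions with MAX part $\mathbf q$.

Declare some domains large. The *cell* of a set $e$ of large constants consists of the atoms whose set of large constants is exactly $e$. A *product distribution* makes the cells independent. It is a *$K$-block distribution* if all domains of size above $K$ are large, all cell probabilities are multiples of $1/K$, and cells of similar increasing tuples have the same distribution. These distributions can be enumerated, and $\Phi$ evaluated on them from the class sizes, in domain independent time.

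**Theorem 6.1.** *For every $\varepsilon\in(0,1]$ one can compute a $K$, elementary in $1/\varepsilon$, such that for all weights and domain sizes some $K$-block distribution $\nu$ has $\Phi(\nu)\le(1+4\varepsilon)F^*$. Its MAX part $\mathbf q$ satisfies $F^*\le F(\mathbf q)\le\Phi(\nu)$.*

*Proof.* Assume $F^*<\infty$, and let $\Phi(\mu)=F^*$. A *profile* is one of the $J=(\ell+1)^s$ vectors $\mathbf m\in\{0,\dots,\ell\}^s$. Put $N_{\mathbf m}=\prod_j\binom{n_j}{m_j}$, and ignore profiles with $N_{\mathbf m}=0$.

As in Theorem 4.1, find an interval $(\delta',\delta]$ with $\delta\le\varepsilon/J$ that contains none of the numbers $1/n_j$, $t_\mu(P)$ and $D(\mu)/N_{\mathbf m}$. The dependence of $\delta'$ on $\delta$ is specified below. This determines the large and small domains. Every cell has at most $A=\delta^{-O(1)}$ atoms, where $A\ge1$. From now on, profiles are supported on the large domains.

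For a product distribution $\nu$, let $d_\nu(\mathbf m)$ be the average deficit of the cells that have $m_j$ constants from each $\Delta_j$. By (1),
$$\Phi(\nu)=\sum_Pc(P)\,t_\nu(P)+\sum_{\mathbf m}N_{\mathbf m}\,d_\nu(\mathbf m).$$
Call $t_\nu(P)$ and $d_\nu(\mathbf m)$ the *statistics* of $\nu$, with *targets* $t_\mu(P)$ and $D(\mu)/N_{\mathbf m}$. A statistic is *heavy* if its target exceeds $\delta$. Otherwise its target is at most $\delta'$, and it is *light*. Let $\Psi(\nu)$ be the part of $\Phi(\nu)$ that comes from heavy statistics, and $\Lambda(\nu)$ the unweighted sum of the light ones.

The coefficients of the heavy statistics sum to at most $JF^*/\delta$. Hence
$$\text{raising every heavy statistic by }\delta^2\text{ raises }\Psi\text{ by at most }\varepsilon F^*.\tag{3}$$

**1. Making the cells independent.** We use correlation rounding [11, 16], conditioning on everything that touches a few random constants, as in [9].

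**Lemma 6.1.** *Let $\beta\in(0,1)$. If $1/\delta'$ exceeds a suitable polynomial in $A/\beta$, there is a random product distribution $\pi$ with $\mathbb ED(\pi)\le D(\mu)$ and $\mathbb Et_\pi(P)\le t_\mu(P)+\beta$ for all $P$.*

*Proof.* Draw $\mathbf x$ from $\mu$. For a set $R$ of large constants, let $\mathbf x[R]$ be the values of all atoms that mention a member of $R$. Let $R_i$ consist of $i\ell$ independent uniform constants from each large domain. Let $u$ list $\ell$ further independent uniform constants from each. For a set $I$ of positions of $u$, let $\mathbf x_I$ be the values on the cell of $u(I)$.

Put $h(i)=\sum_I\mathbb E_{u,R_i}H(\mathbf x_I\mid\mathbf x[R_i])$. This is nonincreasing in $i$ and lies in $[0,2^kA]$. So for any $T$, some $i<T$ has $h(i)-h(i+1)\le2^kA/T$. Put $R=R_i$.

Suppose $u$ has distinct entries, and order the sets $I$ by decreasing size. Every set before $I$ contains a position outside $I$, so its cell is determined by $\mathbf x[u(I^c)]$. The chain rule gives
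$$\sum_IH(\mathbf x_I\mid\mathbf x[R])-H\big((\mathbf x_I)_I\mid\mathbf x[R]\big)\le\sum_I\Big(H(\mathbf x_I\mid\mathbf x[R])-H\big(\mathbf x_I\mid\mathbf x[R\cup u(I^c)]\big)\Big).$$
The right side is nonnegative for every $u$. Its mean is at most $h(i)-h(i+1)$, because $u(I^c)$ can be regarded as part of the extra constants of $R_{i+1}$. The left side is the expected divergence of the conditional joint law of the cells from the product of its marginals. By Pinsker's and Jensen's inequalities, these two laws have mean total variation distance $O(\sqrt{A/T})$ over large samples.

Let $\pi$ give each cell whose constants avoid $R$ its conditional law given $\mathbf x[R]$. On the other cells, let $\pi$ be uniform on SUM atoms and agree with $\mu$ on MAX atoms. A sample meets $R$ with probability $O(T\delta')$. Taking $T$ to be a large fixed multiple of $A/\beta^2$ gives the bound on $t_\pi$.

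Finally, $H(\mu)$ is at most $H(\mathbf x[R])$ plus the conditional entropies of the cells avoiding $R$. The first term is at most the entropy of $\pi$ on the cells meeting $R$. Thus $H(\mu)\le\mathbb EH(\pi)$. $\square$

**2. Rounding.** Put $\xi=\delta2^{-k-1}$, and let $G\ge2^A$ be a power of two. We replace each cell distribution $p$ by a distribution $\tilde p$ whose probabilities are multiples of $1/G$.

If making the SUM atoms uniform multiplies no probability by more than $1+\xi$, let $\tilde p$ be that uniform distribution. Otherwise $D(p)\ge\xi^24^{-A}/2$ by Pinsker's inequality. In that case, round every probability down and put the remainder, at most $2^A/G$, on the most likely outcome, which has probability at least $2^{-A}$. For a large enough $G=(2^A/\delta)^{O(1)}$, both cases give
$$\tilde p\le(1+\xi)p,\qquad D(\tilde p)\le D(p)+\delta^2,\qquad D(\tilde p)\le G\,D(p).$$
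In the second case, the last two bounds follow from continuity of entropy and from $D(\tilde p)\le A$.

A pattern involves at most $2^k$ cells, so the rounded distribution satisfies $t_{\tilde\pi}(P)\le(1+\varepsilon)t_\pi(P)$. Require $2\beta\le\delta^2$ and $G\delta'\le\beta$. Then Lemma 6.1 and (3) give
$$\mathbb E\Psi(\tilde\pi)\le(1+2\varepsilon)F^*,\qquad\mathbb E\Lambda(\tilde\pi)\le2\Pi(\delta'+\beta)+JG\delta'=O(\beta).$$
By Markov's inequality, $\Psi(\tilde\pi)\le(1+3\varepsilon)F^*$ with probability at least $\varepsilon/4\ge\delta/4$. Fix such an outcome that also has $\Lambda(\tilde\pi)=O(\beta/\delta)$.

**3. Forming blocks.** Label each tuple by the rounded distribution of its cell, with atoms indexed through the tuple. The number of labels is elementary in $1/\delta$. Each statistic divided by $A$ is the mean of a test. For $t(P)$, use the probability of $P$ given the large sample. For $d(\mathbf m)$, use the deficit of the cell at fixed positions of profile $\mathbf m$. All cell probabilities are multiples of $1/G$, so the nonzero values of these tests are at least some $\zeta=G^{-O(1)}$. For deficits this uses Pinsker's inequality.

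Apply Lemma 4.3 with $\eta=\delta^2/A$, obtaining $\theta$ and $\lambda'$. Take $\beta$ small enough that $\Lambda(\tilde\pi)\le\theta\zeta$. Every label pattern on which a light test is positive then has probability at most $\theta$, so it is absent from $\lambda'$.

By Lemma 4.3(b), the labels of different orderings of a tuple agree, so $\lambda'$ defines a product distribution $\nu$. Its light statistics vanish, and its heavy ones exceed those of $\tilde\pi$ by at most $\delta^2$. By (3),
$$\Phi(\nu)=\Psi(\nu)\le(1+4\varepsilon)F^*.$$

The parameters are chosen in the order $\delta,A,G,\theta,\beta,\delta'$, each with an elementary bound. Let $K$ be the maximum of $G$ and the number of blocks, over the fixed number of possible intervals. Then $\nu$ is a $K$-block distribution. $\square$

**Corollary 6.1.** *Fix an MLN, and let all domains have size $n$. Then $F^*$ is eventually $0$, eventually $\infty$, or $(a+o(1))n^d$ for a real $a>0$ and an integer $d\ge0$.*

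*Proof.* For each $\varepsilon$ and large $n$, the $K$-block distributions are given by a finite list of tables that does not depend on $n$. For each table, $\Phi$ is a nonnegative combination of class sizes, so it has one of the three forms. So does the minimum over the tables. By Theorem 6.1, its form and exponent do not depend on $\varepsilon$, and the upper and lower limits of $F^*/n^d$ differ by a factor at most $1+4\varepsilon$. Let $\varepsilon\to0$. $\square$

In particular, the probability that a uniformly random structure satisfies a given universal sentence is eventually $1$, eventually $0$, or $\exp(-(a+o(1))n^d)$ with integer $d$.

## 7 Lower Bounds

We now count bit operations. Let $n$ be the largest domain size, and let $\exp_h$ be the $h$-fold iterate of $u\mapsto2^u$. For a given MLN, Algorithm 1 runs in time $O(\exp_h(1/\varepsilon))(\log n)^{O(1)}$ for some $h$. The next theorem shows that no single $h$ works at arity three. Its proof uses Jaeger's idea [10] of letting soft formulas force witnesses to exist.

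**Theorem 7.1.** *(a) For every $h$ there is an MLN of arity three whose optimal cost cannot be approximated within $1+\varepsilon$ in time $O(\exp_h(1/\varepsilon))(\log n)^{O(1)}$.*

*(b) There is an MLN of arity two whose optimal cost cannot be computed exactly in time $(\log n)^{O(1)}$. If $\mathsf E\ne\mathsf{NE}$, there is also one for which it cannot be approximated within $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* (a) Use domains $\Delta_0,\dots,\Delta_{h+2}$ with sizes $n_0=m$ and $n_{j+1}=2^{n_j}$. By the diagonal argument of the time hierarchy theorem, some set $S$ of integers is decided on input $1^m$ by a one-tape machine in $o(n)$ steps, but by no machine in $(\log n)^{O(1)}$ steps.

**1. Orders.** Give each domain predicates $Less$, $Succ$, $First$ and $Last$. Hard formulas state that $Less$ is a strict linear order, that $Succ$ holds only for consecutive pairs, and that $First$ and $Last$ hold only at the respective ends. Call a domain *complete* if these last three predicates hold wherever they may. The only soft formulas are $Succ(X,Y)$, $First(X)$ and $Last(X)$ on $\Delta_0$, each with weight 1. A feasible assignment thus costs at least $m^2+m-1$, with equality exactly when $\Delta_0$ is complete.

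**2. Propagation.** A predicate $Bit(U,X)$ on $\Delta_{j+1}\times\Delta_j$ gives each $u\in\Delta_{j+1}$ an $n_j$-bit number $[u]$. A finite automaton reading the bits of $[u]$ and $[v]$ decides whether $[u]<[v]$, whether $[v]=[u]+1$, and whether $[u]$ is all zeros or all ones. For each state, a ternary predicate on $(U,V,X)$ says that the automaton is in that state after position $X$.

Hard formulas require a unique state, start the run at $First$, and continue it along $Succ$. At $Last$, they require the four order predicates of $\Delta_{j+1}$ to agree with the four answers. If $\Delta_j$ is complete, these runs are forced. Since $Less$ is total, $u\mapsto[u]$ is then injective, and hence bijective. So $\Delta_{j+1}$ is complete.

**3. Simulation.** A binary predicate matches the elements of $\Delta_0$ with those of equal rank in the top domain. It is defined by hard formulas at $First$ and along $Succ$, and it identifies the first $m$ tape cells. Binary predicates on the top domain describe an $n\times n$ tableau of the machine. Hard formulas impose the input row, the usual local transition rules, and the absence of a rejecting state.

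For large $m$, the optimal cost is therefore $m^2+m-1$ if $m\in S$, and at least $m^2+m$ otherwise. An approximation with $\varepsilon=1/(2m^2)$ separates these cases. Since $\exp_h(2m^2)\le\exp_{h+1}(m)=\log_2n$ for large $m$, the assumed algorithm would decide $S$ in time $(\log n)^{O(1)}$, a contradiction.

(b) Keep only the bottom and top domains, omit step 2, and give both domains the three soft formulas. All predicates now have arity at most two. The machine accepts exactly when the optimal cost is $(m^2+m-1)+(n^2+n-1)$. Taking $n=2^m$ and diagonalizing as before proves the first claim.

If $\mathsf E\ne\mathsf{NE}$, there is a unary language in $\mathsf{NP}\setminus\mathsf P$ [4]. Using its nondeterministic machine, with $n$ polynomial in $m$ and $\varepsilon=1/(4n^2)$, proves the second claim. $\square$

## 8 Conclusion and Future Work

Extreme assignments and reduced domains, which give exact answers for single occurrence theories, both have versions that apply to all MLNs at a loss of $1+\varepsilon$. The number of blocks is polynomial in $1/\varepsilon$ at arity two. At arity three, no tower of a single height bounds the running time of any scheme for all theories.

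Our bounds establish what is possible and are far too large to use directly, although Algorithm 1 and the reduced theory give valid upper and lower bounds for any $K$ and $L\ge\ell$. The guarantees concern costs and log probabilities, and do not yield marginal probabilities, which remain hard to approximate [10]. We leave open the best exponent in Theorem 5.1, a version of it for marginal MAP, and whether towers are needed in the absence of equality.
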